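# The Critical Cooling Constant of the Randomly Perturbed Gradient Method with a Fixed Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuously differentiable function is minimized on a ball of $\mathbb R^N$ by the gradient method with a fixed parameter. The gradient step is assumed to map the ball into its interior, and is followed by a perturbation of Gaussian type with nonincreasing amplitude $\lambda_n\to0$. We define a constant $c^*$ by a minimax formula. If $\limsup\lambda_n^2\log n>c^*$, the best value found converges almost surely to the global minimum, for every such perturbation. If $\limsup\lambda_n^2\log n<c^*$, this fails for some of them. It fails for all of them under a Sard condition, which is automatic for $N\le2$ and holds for descent steps on functions of class $C^N$. Under that condition, and for logarithmic schedules above the threshold, we find the exact exponent of the failure probability. We also find the exponent of the almost sure error when the minimizer is unique and the volume of the sublevel sets follows a power law. The constant $c^*$ is at most of the order of the parameter, but can exceed by any factor the value suggested by the annealing diffusion.

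**Key words.** Global optimization, random perturbations, simulated annealing, large deviations.

## 1. Introduction

We seek the least value $m$ of a continuously differentiable function $J$ on the ball $B=\{x\in\mathbb R^N:|x|\le R\}$. Given a fixed $\mu>0$, the perturbed gradient method computes
$$X_{n+1}=Q(X_n)+\lambda_nZ_n,\qquad Q(x)=x-\mu\nabla J(x),\tag{1}$$
where $Z_n$ is a noise and $\lambda_n\to0$. It retains the values
$$U_n=\min_{0\le i\le n}J(X_i),\qquad U=\lim_{n\to\infty} U_n.\tag{2}$$

Pogu and Souza de Cursi [13, Theorem 4.2] state that $U=m$ almost surely (a.s.) for a truncated Gaussian noise and $\lambda_n^2=c/\log(n+d)$, provided that $d$ is large and
$$c>\tfrac12\beta^2,\qquad \beta=\max_{x,y\in B}|y-Q(x)|.$$
Their truncation has to be amended for this to be true (Section 2.2). Their argument counts only direct jumps to a minimizer, so its threshold is at least $R^2/2$, whatever $J$ and $\mu$ may be. No converse is given.

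For the Metropolis algorithm and the annealing diffusion, the threshold is the depth of the deepest nonglobal well ([7], [8]). Discretizations with vanishing steps are studied in [6] and [16], and recent complexity estimates for the diffusion are in [11]. These results do not apply to (1), which is in general not reversible and does not approach a diffusion as $n\to\infty$.

The closest earlier works concern nonreversible annealing of finite chains ([2], [17]) and of diffusions ([9], [12]), the discrete-time Freidlin–Wentzell theory at constant noise ([10], after [4]), and hitting times of stochastic gradient descent with a small step [1]. To our knowledge, the exact constants found there rest on a finite set of states or of recurrent classes.

We make no such assumption. We suppose that $Q$ maps $B$ into its interior, and call a perturbation admissible if its density agrees with the Gaussian one on the logarithmic scale. Our results are as follows.

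- For every $C^1$ function, in every dimension, we find the exact constant $c^*$ above which all admissible perturbations with nonincreasing amplitude give $U=m$ a.s. Under a Sard condition, each of them, including the Gaussian one, fails with positive probability below $c^*$ (Theorem 4.2). The case of equality is not decided.
- Under the Sard condition and for $\lambda_n^2\log n\to c>c^*$, we find the exact exponent of $P(U_n\ge\theta)$. If the minimizer is unique and, for instance, nondegenerate, we also find that of $U_n-m$ (Theorem 4.3).
- With $G=\max_B|\nabla J|$, we have $c^*\le\min\{\beta^2/2,\ \mu G\beta+\mu^2G^2/3\}$. The second bound is asymptotically optimal as $\mu\to0$.

Section 2 defines the perturbations and the constant $c^*$. Section 3 estimates hitting times, and Section 4 proves the two theorems. Section 5 gives the explicit bounds, and an example in which the depth of the wells does not control $c^*$.

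## 2. The Perturbed Method and Its Critical Constant

### 2.1. NOTATION AND ASSUMPTIONS ON THE COST FUNCTION

Throughout the paper,
$$J\in C^1(\mathbb R^N),\qquad Q(B)\subset\operatorname{int}B.\tag{3}$$
This inclusion is the one provided by [13, Proposition 3.1]. Open sets and complements are taken relative to $B$. We write $B^*$ for the set of global minimizers and $S_\theta=\{x\in B:J(x)<\theta\}$. Every $x^*\in B^*$ is fixed by $Q$, because $(\nabla J(x^*),Q(x^*)-x^*)\ge0$.

A *path* is a sequence $y_0,\dots,y_k$ in $B$ with $k\ge1$. Its *edges* are the pairs $(y_i,y_{i+1})$. We set
$$I(x,y)=\tfrac12|y-Q(x)|^2,\qquad V(x,y)=\inf\sum_iI(y_i,y_{i+1}),$$
the infimum being taken over the paths from $x$ to $y$.

Let $\mathcal R$ be the closure of the set of recurrent points of $Q$ in $B$. By Birkhoff's theorem, $\mathcal R$ meets every nonempty compact set $K$ with $Q(K)\subset K$. The *Sard condition* requires that, for every continuous $u:B\to\mathbb R$,
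$$|u(x)-u(y)|\le V(x,y)+V(y,x)\ \ \forall x,y\quad\Longrightarrow\quad\operatorname{meas}u(\mathcal R)=0.\tag{4}$$
It is modelled on the condition studied in [3] for the Mather quotient, and is assumed only where stated.

**PROPOSITION 2.1.** *The Sard condition holds in each of the following cases:*

(a) *$\mathcal R$ is countable;*

(b) *$N\le2$;*

(c) *$J\in C^N$, and $J(Q(x))<J(x)$ whenever $x\in B$ and $\nabla J(x)\ne0$.*

The proof is in Appendix A1. The descent property in (c) holds if $\nabla J$ is $L$-Lipschitz on $B$ and $\mu L<2$.

### 2.2. THE RANDOM PERTURBATION

In [13], $Z_n$ is a standard Gaussian vector conditioned on $Z_n\in B$. With this choice the convergence statement is false. Indeed, let $a$ be a nondegenerate local minimizer with $J(a)>m$, and let $\mu$ be small. On some ball $|x-a|\le r$ we have $J\ge J(a)$ and $|Q(x)-a|\le q|x-a|$, with $q<1$. If $d$ is so large that $\lambda_0R\le(1-q)r$, the iterates started at $a$ never leave this ball. The hypotheses of [13] allow such $\mu$ and $d$. The gap lies in their estimate (36), which omits the indicator of $B$.

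Their argument becomes valid if one conditions on $X_{n+1}\in B$ instead. The transition density is then
$$p_n(x,y)=e^{-I(x,y)/\lambda_n^2}\Big/\int_Be^{-I(x,z)/\lambda_n^2}\,dz,\qquad x,y\in B.\tag{5}$$
We call this the *Gaussian perturbation*.

More generally, let $\{X_n\}$ be a Markov chain on $B$ with Borel transition densities $p_n$, each bounded above and below by positive constants. The perturbation is *admissible* if
$$\sup_{x,y\in B}|\lambda_n^2\log p_n(x,y)+I(x,y)|\longrightarrow0.\tag{6}$$
The densities (5) are admissible, since their denominator is of order $\lambda_n^N$. They remain so if the gradient is computed with a uniformly vanishing error.

Let $\mathcal K(b,\delta)$ be the set of Borel transition densities $p$ such that $|b^{-1}\log p+I|\le\delta$ on $B\times B$. By (6), for each $\delta>0$ there is $\rho>1$ such that, for large $n$,
$$\rho^{-1}\le b\lambda_n^2\le\rho\quad\Longrightarrow\quad p_n\in\mathcal K(b,\delta).\tag{7}$$

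A *$(b,\delta)$-chain* is a Markov chain, possibly inhomogeneous, whose transition densities lie in a finite subset of $\mathcal K(b,\delta)$. A finite stretch of the method is extended to such a chain by repeating its last density. A property holds *at low noise* if there are $\delta>0$ and $b_0$ such that it holds for all $(b,\delta)$-chains with $b\ge b_0$. We write $\sigma_S=\min\{n\ge1:X_n\in S\}$.

### 2.3. BALANCED POTENTIALS

For a continuous function $W$ on $B$, let
$$F(x,y)=W(x)+I(x,y),\qquad M(x,y)=\inf\max_iF(y_i,y_{i+1}),$$
the infimum being again over the paths from $x$ to $y$. Since $F$ is uniformly continuous, $M$ is continuous. Moreover,
$$W(x)\le M(x,y)\le F(x,y),\qquad M(x,z)\le\max\{M(x,y),M(y,z)\}.\tag{8}$$

We call $W$ a *balanced potential* if $\min W=0$ and $M$ is symmetric. This is Hajek's weak reversibility [7], imposed on an unknown energy. Such a $W$ plays the part of the virtual energy of [17].

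For a balanced potential, symmetry gives $W(y)\le M(x,y)\le F(x,y)$. Applying this along a path, and using (8), we obtain
$$W(y)\le M(x,y)\le W(x)+V(x,y),\qquad W(Q(x))\le W(x)=M(x,Q(x))=M(x,x).\tag{9}$$
If $A$ and $A'$ are nonempty closed sets covering $B$, then
$$\min_{A\times A'}F=\min_{A'\times A}F.\tag{10}$$
Indeed, for $(x,y)\in A\times A'$, every path from $y$ to $x$ has an edge in $A'\times A$, and $M(y,x)\le F(x,y)$. Identities of type (10) appear in [2] and [15] for finite graphs, and in [14] for invariant measures.

Balanced potentials exist by Proposition 3.1 below. For nonempty $S\subset B$, we define
$$\Gamma_W(S)=\max_{x\in B}\Big[\inf_{y\in S}M(x,y)-W(x)\Big],\qquad\Gamma(S)=\sup_{W\text{ balanced}}\Gamma_W(S),\qquad c^*=\Gamma(B^*).\tag{11}$$

Suppose that $0<\gamma<\Gamma_W(S)$. Choose $z$ with $H:=\inf_{y\in S}M(z,y)>W(z)+\gamma$, and let $A=\{y:M(z,y)<H\}$. By (8) and (9), this set is open and
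$$z\in A,\qquad A\cap S=\emptyset,\qquad Q(A)\subset A,\qquad F\ge H\ \text{ on }A\times A^c.\tag{12}$$

## 3. Invariant Densities and Hitting Times

By Doeblin's theorem, each $p\in\mathcal K(b,\delta)$ has a unique invariant probability density $\pi$. We take the version satisfying $\pi(y)=\int\pi(x)p(x,y)\,dx$ everywhere.

**PROPOSITION 3.1.** *Let $p_j\in\mathcal K(b_j,\delta_j)$, with $b_j\to\infty$ and $\delta_j\to0$. A subsequence of $W_j=-b_j^{-1}\log\pi_j$ converges uniformly to a balanced potential.*

*Proof.*

1. Invariance gives $-\delta_j\le W_j\le2R^2+\delta_j$ and $|W_j(y)-W_j(y')|\le2R|y-y'|+2\delta_j$. A subsequence therefore converges uniformly to a continuous $W$, and $\min W=0$ because $\int\pi_j=1$. Along it, $\pi_j(x)p_j(x,y)=e^{-b_j(F(x,y)+o(1))}$ uniformly. Integrating in a neighbourhood of $x$ gives $W(y)\le F(x,y)$.

2. We claim that, for all $y,z,z'$,
$$M(y,z)\le\max\{F(z,z'),M(y,z')\}.\tag{13}$$
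Otherwise, take $t$ strictly between the two sides and let $A=\{M(y,\cdot)<t\}$. Then $F\ge t$ on $A\times A^c$, while $A^c\times A$ contains a neighbourhood of $(z,z')$, where $F<t$. For large $j$, this contradicts the identity $\iint_{A\times A^c}\pi_jp_j=\iint_{A^c\times A}\pi_jp_j$.

3. Taking $(z,z')=(y,Q(y))$ in (13) gives $M(y,y)\le W(y)$. Taking $(z,z')=(x,y)$ then gives $M(y,x)\le F(x,y)$. By (8), applied along a path, $M(y,x)\le M(x,y)$. ∎

The next proof starts from the comparison across a cut that gives uniqueness on finite graphs (cf. [15]). The additional difficulty is that the boundary of the cut is not empty.

**PROPOSITION 3.2.** *Under the Sard condition, there is exactly one balanced potential.*

*Proof.*

1. Let $W_1\ne W_2$ be balanced. Then $u=W_1-W_2$ is not constant, and it satisfies the inequality in (4) by (9). Let $\min u<t<\max u$. We shall find an orbit of $Q$ inside $\{u=t\}$. Its closure meets $\mathcal R$, so every such $t$ lies in $u(\mathcal R)$, contrary to (4).

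2. Let $A^+=\{u\ge t\}$ and $A^-=\{u\le t\}$, and let $\varphi_i$ be the common value in (10) for $W_i$. We have $F_1\ge F_2+t$ on $A^+\times A^-$ and $F_1\le F_2+t$ on $A^-\times A^+$. Hence $\varphi_1=\varphi_2+t$.

   If $u(x)=t$, the edge $(x,Q(x))$ belongs to one of these two products, so $W_i(x)\ge\varphi_i$. Set
$$K=\{u=t,\ W_2=\varphi_2\}=\{u=t,\ W_1=\varphi_1\}.$$
Then
$$(x,y)\in A^-\times A^+,\quad F_2(x,y)\le\varphi_2\quad\Longrightarrow\quad x\in K,\quad y=Q(x).\tag{14}$$
Indeed, $\varphi_1\le F_1(x,y)\le\varphi_2+u(x)$ forces $u(x)=t$. Then $\varphi_2\le W_2(x)\le F_2(x,y)\le\varphi_2$.

3. By (14), the compact set $K$ is not empty. If $u\circ Q=t$ on $K$, then $Q(K)\subset K$ by (9), and we are done. Otherwise, exchanging $W_1$ and $W_2$ if necessary, we may take $x\in K$ with $u(Q(x))<t$.

4. Since $M_2(Q(x),x)=\varphi_2$, there are paths from $Q(x)$ to $x$ whose edges satisfy $F_2\le\varphi_2+1/j$. Stop the $j$-th path at its first entrance in $A^+$, and number it backwards: $y^j_0\in A^+$, and $y^j_1,\dots,y^j_{k_j}=Q(x)$ lie in $A^-$. Put $y^j_i=Q(x)$ for $i>k_j$, and extract a subsequence along which $y_i^j\to y_i$ for every $i$.

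   By (14), $y_1\in K$. Suppose that $y_i\in K$. Then $y_i\ne Q(x)$, so $k_j>i$ for large $j$. Thus (14) applies to $(y_{i+1},y_i)$, and gives $y_{i+1}\in K$ and $y_i=Q(y_{i+1})$. The orbit of any cluster point of $\{y_i\}$ therefore lies in $K$. ∎

Under the Sard condition, $W$ denotes this unique potential. By Propositions 3.1 and 3.2,
$$\sup_{p\in\mathcal K(b,\delta)}\ \sup_B|b^{-1}\log\pi+W|\longrightarrow0\qquad(b\to\infty,\ \delta\to0).\tag{15}$$

A standard dynamic programming argument reduces inhomogeneous chains to homogeneous ones.

**LEMMA 3.3.** *Let $S\subset B$ be a Borel set of positive measure, and let $g\ge0$ be a bounded Borel function on $B\times B$. For every $(b,\delta)$-chain there is $p\in\mathcal K(b,\delta)$ such that $E_x\sum_{n<\sigma_S}g(X_n,X_{n+1})\le v(x)$ for all $x$. Here $v$ is the same expectation for the homogeneous chain with density $p$, that is, the bounded solution of*
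$$v(x)=\int_Bp(x,y)\big[g(x,y)+1_{S^c}(y)v(y)\big]\,dy.\tag{16}$$

*Proof.* Take the maximum of the right side of (16) over the finitely many densities of the chain. Since they are bounded below, this defines a contraction on bounded Borel functions. Its fixed point $v$ bounds the expectation, by iteration. For each $x$, let $p(x,\cdot)$ be the first density attaining the maximum. Then $p\in\mathcal K(b,\delta)$ and (16) holds. ∎

**PROPOSITION 3.4.** *Let $S$ be open and nonempty, and let $\gamma>\Gamma(S)$.*

(i) *At low noise, $\sup_xE_x\sigma_S\le e^{\gamma b}$.*

(ii) *Suppose also that the Sard condition holds and that $\gamma>s+\sup_{S\times S}F$. Then, at low noise, the same bound holds for every Borel set $S'\subset S$ with $\operatorname{meas}S'\ge e^{-sb}$.*

*Proof.* We use a Poincaré inequality obtained from paths, as in [8].

1. Suppose that the claim fails. Lemma 3.3 gives homogeneous chains with $p_j\in\mathcal K(b_j,\delta_j)$, $b_j\to\infty$ and $\delta_j\to0$, and targets $T_j$ with $\sup_xE_x\sigma_{T_j}>e^{\gamma b_j}$. In case (i), $T_j=S$. We may assume that $W_j\to W$, a balanced potential. Fix $\gamma'<\gamma$ satisfying the same strict inequalities as $\gamma$. Note that $\gamma'>0$.

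2. Let $P_j$ be the transition operator. For bounded $f$ vanishing on $T_j$, invariance gives
$$\mathcal E_j(f):=\iint(f(x)-f(y))^2\pi_j(x)p_j(x,y)\,dx\,dy=2\langle f,f-P_jf\rangle_{\pi_j}.$$
By (11), each point of $B$ has an open neighbourhood $O_0$, followed by nonempty open sets $O_1,\dots,O_k$ with $O_k\subset S$, such that
$$\sup_{O_i\times O_{i+1}}F<\inf_{O_0}W+\gamma'.$$
In case (i), average the inequality $f(y_0)^2\le k\sum_i(f(y_i)-f(y_{i+1}))^2$ over $y_i\in O_i$, and multiply by $\sup_{O_0}\pi_j$. This gives $\int_{O_0}f^2\pi_j\le e^{b_j(\gamma'+o(1))}\mathcal E_j(f)$.

   In case (ii), append $O_{k+1}=T_j$. The additional term is at most $e^{b_j(s+\sup_{S\times S}F+o(1))}\mathcal E_j(f)$, so the same bound holds. A finite covering of $B$ now yields
$$\kappa_j\|f\|^2_{\pi_j}\le\langle f,f-P_jf\rangle_{\pi_j},\qquad\kappa_j=e^{-b_j(\gamma'+o(1))}.\tag{17}$$

3. Let $f_t$ solve $\partial_tf_t=1_{T_j^c}(P_jf_t-f_t)$ with $f_0=1_{T_j^c}$. It is the survival probability when the steps occur at the times of a unit Poisson process. Hence $E_x\sigma_{T_j}=1+\int_0^\infty P_jf_t(x)\,dt$.

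   By (17), $\|f_t\|_{\pi_j}\le e^{-\kappa_jt}$. Since $p_j(x,y)\le e^{Cb_j}\pi_j(y)$ for a constant $C$, we have $P_jf_t\le\min\{1,e^{Cb_j-\kappa_jt}\}$. Thus $E_x\sigma_{T_j}\le1+(Cb_j+1)/\kappa_j$, which contradicts step 1. ∎

**PROPOSITION 3.5.** *Assume the Sard condition. Let $O$ be open and nonempty, and let $\eta>0$. At low noise, for all $x\in O$ and all Borel sets $D\supset O$ and $D'$,*
$$E_x\#\{n<\sigma_O:X_n\in D,\ X_{n+1}\in D'\}\le\operatorname{meas}(D')\exp\Big(b\Big[W(x)-\inf_{D\times D'}F+\eta\Big]\Big).$$

*Proof.* Apply Lemma 3.3 with $S=O$ and $g=1_{D\times D'}$. Integrating (16) against $\pi$ gives Kac's formula
$$\int_Ov\pi=\iint_{D\times D'}\pi p.$$
For $x\in O$, the bracket in (16) does not depend on $x$. Hence $v(x)\le e^{b(2\delta+\omega(r))}v(x')$ for $x,x'\in O$ with $|x-x'|\le r$, where $\omega$ is a modulus of continuity of $I$.

For fixed $r$, the sets $\{x'\in O:|x'-x|\le r\}$ have measure bounded below, uniformly in $x\in O$. Integrate the last inequality against $\pi(x')$ over such a set, and use (15). The claim follows on taking $r$ small, then $\delta$ small and $b$ large. ∎

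**PROPOSITION 3.6.** *Assume the Sard condition. Let $S$ be open and nonempty, and let $0<\gamma<\Gamma(S)$. There are a nonempty open set $O\subset S^c$ and $\eta>0$ such that, at low noise,*
$$P_x(\sigma_S>n,\ X_n\in O)\ge1-e^{-\eta b}\qquad\text{for }x\in O,\ n\le e^{\gamma b}.$$

*Proof.*

1. Take $z$, $H$ and $A$ as in (12). For $h<H$, the set $A_h=A\cap\{W\le h\}$ is compact. Indeed, if $y_j\in A_h$ tends to $y$, then $M(y_j,y)\to W(y)\le h$, so $y\in A$.

   By (4) and (9), the compact set $W(\mathcal R)$ is null. We can therefore choose
$$W(z)<h_1<h_2<h_3<H-\gamma,\qquad[h_1,h_3]\cap W(\mathcal R)=\emptyset.$$
Along an orbit, $W$ decreases to its constant value on the limit set, and this value belongs to $W(\mathcal R)$. By compactness, there is $k$ such that $W\circ Q^k<h_1$ on $A_{h_3}$.

2. Fix $h\in(h_1,h_2)$, and $\varepsilon\in(0,1)$ with $\varepsilon\max W<h_2-h$. Set
$$\widetilde W=(1-\varepsilon)W+\frac\varepsilon k\sum_{i<k}W\circ Q^i,\qquad O=A\cap\{\widetilde W<h\}.$$
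Then $A_{h_1}\subset O\subset A_{h_2}$. Let $x\in\overline O$. Either $x\in A_{h_1}$, and then $Q(x)\in A_{h_1}$, or
$$\widetilde W(Q(x))\le\widetilde W(x)-\frac\varepsilon k\big(W(x)-W(Q^k(x))\big)<h.$$
Thus $Q(\overline O)\subset O$.

3. Let $\zeta=\sigma_{O\cup A^c}$ and $\eta_1=(h_3-h_2)/2$. Proposition 3.5, with $D=A$ and $D'=A^c$, gives
$$P_x(X_\zeta\notin A)\le\operatorname{meas}(B)\,e^{-(\gamma+\eta_1)b},\qquad x\in O.\tag{18}$$

4. We show that, for some $\eta_2>0$ and at low noise,
$$E_x(\zeta-1)\le e^{-\eta_2b},\qquad x\in O.\tag{19}$$
Apply Proposition 3.5 with $D=B$ and $D'=\{W>h_3\}$. Since $F(x,y)\ge W(y)$, the expected time spent in $D'$ before $\zeta$ is at most $\operatorname{meas}(B)e^{-\eta_1b}$.

   It remains to count the visits to $A_{h_3}\setminus O$. There are none unless $X_1\notin O$. This event has exponentially small probability, because $Q(\overline O)$ is a compact subset of $O$.

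   The set $Q^k(A_{h_3})$ is also a compact subset of $O$. By uniform continuity of $Q$, at low noise the chain goes from any point of $A_{h_3}$ to $O$ in $k$ steps with probability at least $1/2$. So, whatever $X_1$ may be, the expected number of these visits is at most $2k$. This proves (19).

5. By (18), the probability of leaving $A$ up to time $n$ is at most $\operatorname{meas}(B)e^{-\eta_1b}$. Suppose that the chain stays in $A$ but $X_n\notin O$. If its last visit to $O$ is at time $n-i$, the excursion begun then has $\zeta-1\ge i$. By (19) and Markov's inequality, the total probability of this is at most
$$\sum_{i\le n}\frac{e^{-\eta_2b}}{i}\le(1+\gamma b)e^{-\eta_2b}.$$
Any positive $\eta<\min\{\eta_1,\eta_2\}$ is suitable. ∎

## 4. Convergence to a Global Minimum

To prove optimality without the Sard condition, we first realize every balanced potential by a superposition of cycles.

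**PROPOSITION 4.1.** *Let $W$ be balanced. For $b\ge1$, there are continuous positive transition densities $q_b$ and functions $W_b$ with the following properties:*

- *$e^{-bW_b}$ is invariant for $q_b$;*
- *$W_b$ decreases uniformly to $W$ as $b\to\infty$;*
- *$b^{-1}\log q_b\to-I$ uniformly;*
- *$e^{-bW_b(x)}q_b(x,y)\le e^{-bF(x,y)}/\operatorname{meas}B$.*

*Proof.*

1. Let $k\ge2$ be random, with $P(k=i)=2^{1-i}$. Let $\xi_0,\dots,\xi_{k-1}$ be independent and uniform on $B$. Put $\xi_k=\xi_0$ and $Y=\max_{i<k}F(\xi_i,\xi_{i+1})$. Define
$$\Phi_b(x,y)=E[e^{-bY}\mid\xi_0=x,\xi_1=y],\qquad e^{-bW_b(x)}=E[e^{-bY}\mid\xi_0=x],$$
and $q_b(x,y)=e^{bW_b(x)}\Phi_b(x,y)/\operatorname{meas}B$.

2. By cyclic symmetry, $\int\Phi_b(x,y)\,dy=\int\Phi_b(y,x)\,dy$, which is the invariance. The function $e^{-W_b}$ is an $L^b$ norm of $e^{-Y}$ under a probability measure, so $W_b$ is nonincreasing in $b$. Also, $\Phi_b\le e^{-bF}$.

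3. Let $\varepsilon>0$. Since $M(y,x)\le F(x,y)$, each edge $(x,y)$ lies on a cycle whose edges satisfy $F<F(x,y)+\varepsilon$. These inequalities persist when the vertices move slightly. By compactness,
$$\inf_{x,y}P\big(Y<F(x,y)+\varepsilon\mid\xi_0=x,\xi_1=y\big)>0.$$
Hence $\Phi_b=e^{-b(F+o(1))}$ uniformly. Since $\min_yF(x,y)=W(x)$, both limits follow. ∎

**THEOREM 4.2.** *Assume* (3). *Let $\lambda_n>0$ be nonincreasing with limit $0$, let $\ell=\limsup\lambda_n^2\log n$, and let $X_0=x_0\in B\setminus B^*$.*

(i) *If $\ell>c^*$, then $U=m$ a.s. for every admissible perturbation.*

(ii) *If $\ell<c^*$, then $P(U>m)>0$ for some admissible perturbation.*

(iii) *If $\ell<c^*$ and the Sard condition holds, then $P(U>m)>0$ for every admissible perturbation, in particular for* (5).

*Proof.* For $\rho>1$, let $\Delta_j=\{n:\rho^j\le\lambda_n^{-2}<\rho^{j+1}\}$. These blocks are consecutive finite intervals, possibly empty.

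1. *Proof of* (i). Fix $\theta>m$ and $c^*<\gamma<\ell'<\ell$. Since $\Gamma(S_\theta)\le c^*$, Proposition 3.4(i) applies. Choose $\rho$ by (7).

   There are infinitely many $n$ with $\lambda_n^{-2}\le(\log n)/\ell'$. For such $n$, the interval $[n/2,n]$ meets $O(\log\log n)$ blocks. So, if $n$ is large, one block $\Delta_j$ contains at least $n/\log n$ of its indices. On this stretch we have a $(b,\delta)$-chain with $b=\rho^j\le(\log n)/\ell'$, and $b\to\infty$ with $n$.

   By Markov's inequality, the chain avoids $S_\theta$ on this stretch with probability at most $n^{\gamma/\ell'-1}\log n$, which tends to zero. Hence $U<\theta$ a.s. Let $\theta$ decrease to $m$ along a sequence.

2. Suppose now that $\ell<c^*$. By (11) and the continuity of $M$, there are a balanced $W$, a level $\theta\in(m,J(x_0))$ and a number $\gamma$ such that $\ell<\gamma<\Gamma_W(S_\theta)$.

3. *Proof of* (iii). Take $O$ and $\eta$ from Proposition 3.6 with $S=S_\theta$. Choose $\rho$ by (7), with moreover $\rho\ell<\gamma$. For large $j$, the block $\Delta_j$ has at most $e^{\gamma\rho^j}$ elements.

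   Suppose that the chain is in $O$ at the beginning of $\Delta_{j_0}$. It then avoids $S_\theta$ forever with probability at least $1-\sum_{j\ge j_0}e^{-\eta\rho^j}$, which is positive for large $j_0$. With positive probability, all the iterates from $X_1$ up to that time lie in $O$. Thus $P(U\ge\theta)>0$.

4. *Proof of* (ii). Put $b_j=j^3$, and use $p_n=q_{b_j}$ on the block where $b_j\le\lambda_n^{-2}<b_{j+1}$. If $\lambda_n>1$, use $q_1$. This perturbation is admissible. For large $j$, the block has at most $e^{\gamma b_j}$ elements.

   Take $z,H,A$ from (12) with $S=S_\theta$. Choose $h\in(W(z),H-\gamma)$, and an open set $O$ with $z\in O\subset A$ and $\sup_OW<h$. Put $h_j=h-\sum_{i\ge j}i^{-2}$ and $C=1/\operatorname{meas}O$.

   Start the chain with the uniform law on $O$ at the beginning of block $j_0$, with $j_0$ large. Kill it when it leaves $A$, and also at the end of block $j$ if it is in $\{W_{b_j}>h_{j+1}\}$. We claim that, during block $j$, the surviving law has density at most
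$$C\exp\big(b_j(h_j-W_{b_j})\big).$$
This is true initially, since $W_{b_{j_0}}\le h_{j_0}$ on $O$. It persists within a block by invariance. It passes to the next block because, on $\{W_{b_j}\le h_{j+1}\}$,
$$b_j(h_j-W_{b_j})\le b_{j+1}(h_{j+1}-W_{b_j})\le b_{j+1}(h_{j+1}-W_{b_{j+1}}).$$

5. By this bound, (12) and Proposition 4.1, the mass killed in block $j$ is at most
$$C\operatorname{meas}(B)\big(e^{b_j(\gamma+h-H)}+e^{-j}\big).$$
The sum over $j\ge j_0$ is less than $1$ for large $j_0$.

   Finally, start from $x_0$ and restrict to the event that all the iterates from $X_1$ up to the beginning of block $j_0$ lie in $O$. The law at that time dominates a positive multiple of the uniform law on $O$. Hence $P(U\ge\theta)>0$. ∎

**THEOREM 4.3.** *Assume* (3). *Let the perturbation be admissible, with $\lambda_n^2\log n\to c\in(c^*,\infty)$, and let $x_0\in B\setminus B^*$.*

(i) *For $m<\theta<J(x_0)$,*
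$$P(U_n\ge\theta)\le\exp\big(-n^{1-\Gamma(S_\theta)/c+o(1)}\big).$$
*Under the Sard condition, equality holds.*

(ii) *Assume the Sard condition. Suppose that $B^*=\{x^*\}$ and that $\operatorname{meas}S_{m+t}=t^{\nu+o(1)}$ as $t\to0$, with $\nu>0$. Then $w:=W(x^*)\le c^*$ and, a.s.,*
$$U_n-m=n^{-(1-w/c)/\nu+o(1)}.$$
*Moreover, for each $\varepsilon>0$, the proportion of indices $i\le n$ with $W(X_i)\ge\varepsilon$ tends to zero a.s.*

For a nondegenerate minimizer, $\nu=N/2$.

*Proof.* Put $b=(\log n)/c$. By (7), for any $\delta>0$ and large $n$, the densities $p_i$ with $n/2\le i\le2n$ belong to $\mathcal K(b,\delta)$.

1. Suppose that a set $T$ satisfies $\sup_xE_x\sigma_T\le e^{\gamma b}=n^{\gamma/c}$ for $(b,\delta)$-chains, where $0<\gamma<c$. In each window of $\lceil2n^{\gamma/c}\rceil$ steps, $T$ is visited with conditional probability at least $1/2$. Hence, for large $n$,
$$P(X_i\notin T\text{ for }n/2\le i<n)\le\exp(-n^{1-\gamma/c}/10).\tag{20}$$
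Together with Proposition 3.4(i), this gives the upper bound in (i).

2. Assume the Sard condition, and let $0<\gamma<\Gamma(S_\theta)$. Divide $[2^j,2^{j+1})$ into $O(2^{j(1-\gamma/c)})$ windows of length at most $2^{j\gamma/c}$. Take $O$ from Proposition 3.6. For large $j$, a chain starting a window in $O$ avoids $S_\theta$ and ends the window in $O$ with probability at least $1/2$. Therefore $-\log P(U_n\ge\theta)=O(n^{1-\gamma/c})$.

   If $\Gamma(S_\theta)=0$, the probability of staying in the open set $\{J>\theta\}$ up to time $n$ is at least $e^{-O(n\log n)}$, by (6). This completes (i).

3. For (ii), let $W(z)=0$. Then $w\le M(z,x^*)\le c^*$. Put $r_0=(1-w/c)/\nu$ and $T_n=S_{m+n^{-r}}$. For $r>0$, these sets shrink to $x^*$ and have measure $n^{-r\nu+o(1)}$.

   Let $0<r<r_0$. Since $F(x^*,x^*)=w$, we can choose $s>cr\nu$, an open neighbourhood $S$ of $x^*$, and $\gamma$ with
$$\max\{c^*,\ s+\sup_{S\times S}F\}<\gamma<c.$$
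Proposition 3.4(ii) shows that (20) holds for $T_n$. By the Borel–Cantelli lemma, a.s. $U_n<m+n^{-r}$ for large $n$.

4. Let $\eta>0$, and let $O$ be an open neighbourhood of $z$ on which $W<\eta$. For every $x$,
$$M(x,z)\le\max\{M(x,x^*),M(z,x^*)\}\le W(x)+c^*.$$
Hence $\Gamma(O)\le c^*$. By (20), a.s. the event $\Omega_n$ that $O$ is visited during $[n/2,n)$ occurs for all large $n$.

   On $\Omega_n$, every time in $[n,2n]$ belongs to an excursion from $O$ begun in $[n/2,2n)$. So Proposition 3.5, with $D=B$, gives for every Borel set $T$
$$E\big[1_{\Omega_n}\#\{i\in[n,2n]:X_i\in T\}\big]\le2n\operatorname{meas}(T)\,n^{(2\eta-\inf_TW)/c}.\tag{21}$$

5. Take $T=T_n$ with $r>r_0$. For small $\eta$, the right side of (21) is bounded by a negative power of $n$. Apply the Borel–Cantelli lemma along $n=2^j$: a.s., $J(X_i)\ge m+i^{-r}$ for large $i$. Since a.s. no iterate equals $x^*$, we get $U_n\ge m+n^{-r}$ for large $n$.

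   For the last assertion, take $T=\{W\ge\varepsilon\}$ and $2\eta<\varepsilon$ in (21), and use Markov's inequality along the same subsequence. ∎

## 5. Explicit Bounds and Examples

### 5.1. A BOUND OF THE ORDER OF THE PARAMETER

**PROPOSITION 5.1.** *Under* (3), *with $G=\max_B|\nabla J|$,*
$$c^*\le\min\big\{\tfrac12\beta^2,\ \mu G\beta+\tfrac13\mu^2G^2\big\}.\tag{22}$$

*Proof.*

1. By (9), it suffices to bound $V(x,x^*)$ for $x\in B$ and $x^*\in B^*$. Put $l=|x^*-Q(x)|\le\beta$ and $h=\mu G$. A single edge costs $l^2/2$. This gives the first bound, and also the second if $l\le h$. If $h=0$, then $J$ is constant and $c^*=0$.

2. Let $0<h<l$. Parametrize the segment from $Q(x)$ to $x^*$ by arc length, as $y(s)$, and put $q(s)=\mu\frac d{ds}J(y(s))\in[-h,h]$. For $0<h'\le h$,
$$I(y(s),y(s+h'))\le\tfrac12h'^2+h'q(s)+\tfrac12h^2\le h^2+hq(s)+\tfrac12(h-h')^2.$$

3. Take $s$ uniform in $[0,h)$, and follow the path $x,y(s),y(s+h),\dots,x^*$, whose last step has length $h'\in(0,h]$. The first edge costs $s^2/2$, and $h'$ is uniformly distributed. The mean cost is therefore at most
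$$\frac{h^2}6+\frac1h\int_0^l(h^2+hq)\,ds+\frac{h^2}6=hl+\mu\big(m-J(Q(x))\big)+\frac{h^2}3\le h\beta+\frac{h^2}3.\qquad∎$$

### 5.2. OPTIMALITY OF THE LEADING TERM

The examples use the following estimate, proved in Appendix A2. Let $N=1$, and let $Q$ be nondecreasing on $B$. Let $a<z$ in $B$ be such that $J'(a)=0$ and $J'>0$ on $(a,z)$. Suppose that $J'(y)-J'(x)\le L(y-x)$ for $a\le x<y\le z$, with $\mu L\le1$. Then
$$W(z)-W(a)\ge\mu(2-\mu L)\big(J(z)-J(a)\big).\tag{23}$$

Given $\varepsilon>0$, round off a tent to obtain a smooth $J$ on $[-R,R]$ with exactly three critical points, all interior: a nonglobal minimizer $a$, a maximizer $z$ and a global minimizer $x^*$, in this order. We can arrange that $J(z)-J(a)\ge(1-\varepsilon)GR$. Let $L=\max_B|J''|$ and $\mu L\le1$.

Every path from $a$ to $x^*$ has an edge $(x,y)$ with $x\le z\le y$. Since $Q(x)\le z$, this edge satisfies $F(x,y)\ge F(x,z)\ge W(z)$. By (23) and $\beta\le2R$,
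$$c^*\ge W(z)-W(a)\ge(1-\varepsilon)(1-\mu L/2)\,\mu G\beta.$$
Thus the coefficient of $\mu G\beta$ in (22) cannot be lowered.

### 5.3. A RATCHET

The diffusion $dX=-\nabla J\,dt+\sqrt{2T(t)}\,dB_t$ has critical temperature $T(t)=H_J/\log t$, where $H_J$ is the depth of the deepest nonglobal well [8]. Identifying $\lambda_n^2$ with $2\mu T(n\mu)$ suggests that $c^*=2\mu H_J$. This can be wrong by an arbitrarily large factor.

Let $\mu J'$ be the 20-periodic piecewise linear function with nodes
$$(0,0),\quad(12,3),\quad(13,0),\quad(14,-6),\quad(20,0),$$
and let $B=[-20k-1,20k+1]$, where $k\ge1$ is an integer. Then $Q$ is nondecreasing and (3) holds.

In each period, $\mu J$ rises by $39/2$ and then falls by $21$. So $x^*=20k$ is the unique global minimizer, and $2\mu H_J=39$ for every $k$.

On $[0,13]$, the estimate (23) with $\mu L=1/4$ gives $W(13)-W(0)\ge273/8$. On the other hand, $W(13)\le F(20,13)=W(20)+49/2$. The same holds in every period, so $W$ increases by at least $77/8$ from each minimizer to the next. Consequently,
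$$c^*\ge W(x^*)\ge77k/4.$$

Theorem 4.3(ii) applies with $\nu=1/2$. For every $c>c^*$, the values $U_n$ converge to $m$, but the iterates spend a vanishing proportion of their time in a fixed neighbourhood of $x^*$.

## 6. Concluding Remarks

Under (3) alone, $c^*$ is the exact threshold for convergence over the class of admissible perturbations. It replaces the constant $\beta^2/2$ of [13], and Proposition 5.1 gives a usable upper bound of order $\mu$. Under the Sard condition, $c^*$ is also the threshold of each perturbation taken separately.

The fixed parameter changes the landscape seen by the method: its long-time behaviour is governed by $W$ rather than by $J$. Section 5.3 shows that $U_n$ cannot in general be replaced by $J(X_n)$. The almost sure exponent in Theorem 4.3(ii) is at most the exponent $1/\nu$ of uniform random search, and is smaller exactly when $W(x^*)>0$.

Two questions are not settled here. One is the boundary case $\ell=c^*$. The other is the threshold of the particular density (5) when $N\ge3$ and the Sard condition fails, where we prove only that $\ell>c^*$ suffices. The variant with selection among several trial points, used in the experiments of [13], is a different process and is not covered. For recent work on the selection of the limiting potential for diffusions, see [5].

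## Appendix

### A1. PROOF OF PROPOSITION 2.1

We follow the method of [3, Theorems 1.1 and 1.2] and use two results stated there.

- *Ferry's lemma* [3, Lemma A.1]. Let $E\subset\mathbb R^N$ and $p>1$. If $|u(x)-u(y)|\le C|x-y|^p$ on $E$, then $u(E)$ has zero Hausdorff measure in dimension $N/p$.
- *Morse's vanishing lemma* [3, Lemma 2.8]. Let $k\ge1$. Any $E\subset\mathbb R^N$ is a countable union of sets $E_i$, each contained in a compact $C^1$-embedded disc $D_i$, with the following property. Every $f\in C^k$ vanishing on $E$ satisfies $|f(y)|\le C_i|y-x|^k$ for $x\in E_i$ and $y\in D_i$, where $C_i$ depends on $f$.

Case (a) is immediate. Let $u$ be as in (4).

1. For (b), let $x$ be recurrent. The path $x,Q(x),\dots,Q^{k-1}(x),y$ costs $|y-Q^k(x)|^2/2$, so $V(x,y)\le|x-y|^2/2$. By continuity, $|u(x)-u(y)|\le|x-y|^2$ on $\mathcal R$. Ferry's lemma with $p=2$ concludes.

2. For (c), we may assume that $N\ge3$. By descent, every recurrent point is critical. Hence $\nabla J=0$ on the compact set $\mathcal R\subset\operatorname{int}B$. Apply Morse's lemma to $E=\mathcal R$ and the components of $\nabla J$, with $k=N-1$.

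   Two points $x,y\in E_i$ at a small distance $r$ are joined in $D_i$ by an arc of length $O(r)$. This arc lies in $B$, and on it $\mu|\nabla J|\le g:=Cr^{N-1}$. Follow it in steps of length at most $g$. There are $O(r/g)+1$ steps, each costing at most $2g^2$. Thus
$$V(x,y)=O(rg+g^2)=O(r^N).$$
Since $V$ is bounded, $|u(x)-u(y)|\le C'|x-y|^N$ on $E_i$. By Ferry's lemma with $p=N$, each $u(E_i)$ is null. ∎

### A2. PROOF OF (23)

1. Put $\kappa=\mu(2-\mu L)$. For $a\le x<y\le z$, we have $J(y)-J(x)\le J'(x)(y-x)+L(y-x)^2/2$. Hence
$$I(x,y)-\kappa\big(J(y)-J(x)\big)\ge\tfrac12\big((1-\mu L)(y-x)-\mu J'(x)\big)^2\ge0.$$

2. Let $y\in(a,z)$, so that $Q(y)<y$. Apply (10) to $[-R,y]$ and $[y,R]$. Since $F(y,Q(y))=W(y)$, there are $x\le y\le y'$ with $F(x,y')\le W(y)$. As $Q(x)\le Q(y)<y$, we have $I(x,y')\ge I(x,y)>0$. Hence $x<y$ and $W(x)+I(x,y)\le W(y)$.

   If $x<a$, then $Q(x)\le a$, so $I(x,y)\ge I(x,a)+I(a,y)$. Since $W(x)+I(x,a)\ge W(a)$, we may then replace $x$ by $a$.

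3. Let $\psi=W-\kappa J$. By steps 1 and 2, each $y\in(a,z)$ admits $x\in[a,y)$ with $\psi(x)\le\psi(y)$. The smallest minimizer of $\psi$ on $[a,y]$ is therefore $a$. Letting $y\to z$ gives $\psi(z)\ge\psi(a)$. ∎

## References

1. Azizian, W., Iutzeler, F., Malick, J., and Mertikopoulos, P. (2025), The global convergence time of stochastic gradient descent in non-convex landscapes: sharp estimates via large deviations, arXiv:2503.16398.
2. Connors, D. P. and Kumar, P. R. (1989), Simulated annealing type Markov chains and their order balance equations, *SIAM J. Control Optim.* **27**, 1440–1461.
3. Fathi, A., Figalli, A., and Rifford, L. (2009), On the Hausdorff dimension of the Mather quotient, *Comm. Pure Appl. Math.* **62**, 445–500. Numbering as in arXiv:0711.1359.
4. Freidlin, M. I. and Wentzell, A. D. (1984), *Random Perturbations of Dynamical Systems*, Springer, New York.
5. Gao, Y. and Han, Y. (2026), Selection principle for weak KAM solutions on $\mathbb R^n$ via large deviation principle for diffusions, arXiv:2611.03292.
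6. Gelfand, S. B. and Mitter, S. K. (1991), Recursive stochastic algorithms for global optimization in $\mathbb R^d$, *SIAM J. Control Optim.* **29**, 999–1018.
7. Hajek, B. (1988), Cooling schedules for optimal annealing, *Math. Oper. Res.* **13**, 311–329.
8. Holley, R., Kusuoka, S., and Stroock, D. (1989), Asymptotics of the spectral gap with applications to the theory of simulated annealing, *J. Funct. Anal.* **83**, 333–347.
9. Hwang, C.-R. and Sheu, S.-J. (1990), Large-time behavior of perturbed diffusion Markov processes with applications to the second eigenvalue problem for Fokker–Planck operators and simulated annealing, *Acta Appl. Math.* **19**, 253–295.
10. Kifer, Y. (1990), A discrete-time version of the Wentzell–Freidlin theory, *Ann. Probab.* **18**, 1676–1692.
11. Kontoyiannis, I. and Meyn, S. (2026), Fast PAC global optimization via restarted Langevin: exploration, exploitation, and degenerate cooling, arXiv:2609.06196.
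12. Miclo, L. (1992), Recuit simulé sans potentiel sur une variété riemannienne compacte, *Stochastics Stochastics Rep.* **41**, 23–56.
13. Pogu, M. and Souza de Cursi, J. E. (1994), Global optimization by random perturbation of the gradient method with a fixed parameter, *J. Global Optim.* **5**, 159–180.
14. Puhalskii, A. A. (2020), Large deviation limits of invariant measures, arXiv:2006.16456.
15. Schneider, H. and Schneider, M. H. (1991), Max-balancing weighted directed graphs and matrix scaling, *Math. Oper. Res.* **16**, 208–222.
16. Tang, W. and Zhou, X. Y. (2021), Simulated annealing from continuum to discretization: a convergence analysis via the Eyring–Kramers law, arXiv:2102.02339.
17. Trouvé, A. (1996), Rough large deviation estimates for the optimal convergence speed exponent of generalized simulated annealing algorithms, *Ann. Inst. H. Poincaré Probab. Statist.* **32**, 299–348.
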